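# MONOTONE HÖLDER EXTENSION FROM BOUNDED SUBSETS OF $\mathbb R^d$: A $(d+1)$-POINT PRINCIPLE WITH LOGARITHMIC LOSS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $E$ be any bounded subset of $\mathbb R^d$, let $\psi:E\to\mathbb R^d$, and let $0<\alpha\le1$. Suppose that the restrictions of $\psi$ to sets of at most $d+1$ points have monotone $\alpha$-Hölder extensions to $\mathbb R^d$ with a common constant. We prove that $\psi$ then has a monotone extension with modulus of continuity $O\big((t\log(1/t)(\log\log(1/t))^2)^\alpha\big)$. Hence the supremum of the Hölder exponents of monotone extensions is determined by the $(d+1)$-point subsets, and $d$ points do not suffice. We deduce this from an extension theorem for sets of finite upper box dimension in Hilbert spaces and in $L^p$, $1+\alpha\le p\le2$. Its hypothesis is a barycentric inequality that is necessary for a monotone $\alpha$-Hölder extension. Euclidean examples of increasing dimension show that the modulus in this more general theorem is optimal up to the iterated logarithm.

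**Keywords:** Bregman distance; finiteness principle; Hölder extension; mixed resolvent; monotone mapping

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $E\subset X$ be nonempty. A mapping $\psi:E\to X^*$ is *monotone* if
$$m(a,b):=\langle\psi(a)-\psi(b),a-b\rangle\ge0\quad\text{for all }a,b\in E.$$
The *monotone extension problem* asks for a single-valued monotone mapping $F:X\to X^*$ that agrees with $\psi$ on $E$ and is as regular as possible.

This problem arises in the study of generalized mixed equilibrium problems, whose monotone term $\psi$ is given only on the feasible set. Hieu (2021) pointed out that the mixed resolvent of Darvish (2016) evaluates $\psi$ outside that set. He therefore used the implicit resolvent of Ni and Wen (2018). Explicit methods such as that of Malitsky (2015) also require a monotone Lipschitz mapping beyond the feasible set. One is led to ask whether the missing values can be supplied, and how much regularity is lost in doing so.

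Each requirement is well understood on its own. Kirszbraun (1934) extended Lipschitz mappings, Debrunner and Flor (1964) extended monotone sets, and Minty (1970) treated Lipschitz, Hölder and monotone mappings in a common framework. Reich and Simons (2005) and Bauschke and Wang (2009) obtained extensions from the function of Fitzpatrick (1988). Azagra et al. (2018, 2021) kept both monotonicity and regularity for jets of convex functions and for strongly bi-Lipschitz mappings.

For general monotone mappings the two requirements conflict. Ryu et al. (2020, Proposition 3) gave a monotone Lipschitz mapping on three points of the plane with no monotone Lipschitz extension. Rubbens et al. (2025) developed a method for strengthening necessary interpolation conditions. We know of no published criterion that determines the attainable Hölder exponent for arbitrary bounded sets in $\mathbb R^d$.

In this paper we give such a criterion. Theorem 2.1 and Corollary 2.2 show that a necessary barycentric inequality is also sufficient, with a logarithmic loss, for sets of finite upper box dimension in a class of spaces containing all Hilbert spaces. Theorem 2.3 reduces this inequality in $\mathbb R^d$ to subsets of $d+1$ points. Theorem 2.4 shows that the logarithm in Corollary 2.2 cannot be removed. We assume neither convexity of $E$ nor strong monotonicity of $\psi$.

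We first fix notation and collect the tools. Throughout, $0<\alpha\le1$ and $\beta=\alpha/(1+\alpha)$. A mapping $F$ is *$\alpha$-Hölder with constant $M$* if $\|Fz-Fz'\|\le M\|z-z'\|^\alpha$ whenever $\|z-z'\|\le1$. Bounded sets are rescaled to have diameter at most $1$.

All measures on $E$ are finitely supported, and $1_a$ is the unit mass at $a$. For a signed measure $\delta$, put
$$x(\delta)=\sum_a\delta_a a,\qquad y(\delta)=\sum_a\delta_a\psi(a),\qquad q(\delta)=\frac12\sum_{a,b}m(a,b)\delta_a\delta_b.$$
Expanding $m$ gives
$$q(\delta)=\Big(\sum_a\delta_a\Big)\sum_a\delta_a\langle\psi(a),a\rangle-\langle y(\delta),x(\delta)\rangle.\tag{1.1}$$
In particular, for a probability measure $\lambda$ and $(z,z^*)\in X\times X^*$,
$$\sum_a\lambda_a\langle\psi(a)-z^*,a-z\rangle=q(\lambda)+\langle y(\lambda)-z^*,x(\lambda)-z\rangle.\tag{1.2}$$
These identities are classical in the extension theory cited above.

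**Definition 1.1.** A monotone mapping $\psi$ satisfies *condition $(B_\alpha)$ with constant $L>0$* if, for all probability measures $\lambda,\mu$ on $E$,
$$\|y(\lambda)-y(\mu)\|\le L\|x(\lambda)-x(\mu)\|^\alpha+L^{1-\beta}\big(q(\lambda)^\beta+q(\mu)^\beta\big).$$

Dividing $\psi$ by $L$ makes the constant $1$. In that case, if $\delta$ has total mass zero and $\varepsilon=\sum_a\delta_a^+\le1$, then
$$\|y(\delta)\|\le\varepsilon^{1-\alpha}\|x(\delta)\|^\alpha+q(\delta^+)^\beta+q(\delta^-)^\beta.\tag{1.3}$$
To see this for $\delta\ne0$, apply the definition to $\delta^\pm/\varepsilon$ and use $2\beta\le1$. We interpret $\varepsilon^0$ as $1$.

**Lemma 1.2.** *Let $F:X\to X^*$ be a monotone extension of $\psi$, and let $\lambda$ be a probability measure on $E$.*

*(1) Let $M>0$ and $\eta\ge0$. If $\|Fz-Fz'\|\le M\|z-z'\|^\alpha+\eta$ for $\|z-z'\|\le1$, and $q(\lambda)\le M$, then*
$$\|F(x(\lambda))-y(\lambda)\|\le2M^{1-\beta}q(\lambda)^\beta+\eta.$$

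*(2) If $\operatorname{diam}E\le1$ and $F$ is $\alpha$-Hölder with constant $M>0$, then $\psi$ satisfies $(B_\alpha)$ with constant $4M$.*

*(3) If $F$ is continuous and $q(\lambda)=0$, then $F(x(\lambda))=y(\lambda)$.*

*Proof.* Let $\|u\|=1$ and $0<s\le1$. In (1.2) take $z=x(\lambda)-su$ and $z^*=Fz$. The left side is nonnegative, so
$$\langle F(x(\lambda))-y(\lambda),u\rangle\le q(\lambda)/s+\|F(x(\lambda))-Fz\|.$$
Take $s=(q(\lambda)/M)^{1-\beta}$, or let $s\to0$ if $q(\lambda)=0$. This gives (1) and (3). In (2) we always have $q(\lambda)\le M$, so the claim follows from (1) and the triangle inequality. □

**Definition 1.3.** Let $g(v)=\|v\|^{1+\alpha}/(1+\alpha)$. The space $X$ satisfies *condition $(G_\alpha)$* if $g$ is differentiable and, for some $\kappa>0$, the mapping $J=\nabla g$ satisfies, for all $v\ne v'$,
$$\|Jv-Jv'\|\le\kappa^{-1}\|v-v'\|^\alpha,\qquad\langle Jv-Jv',v-v'\rangle\ge\kappa\|v-v'\|^2(\|v\|+\|v'\|)^{\alpha-1}.$$

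**Remark 1.4.** (1) Every Hilbert space satisfies $(G_\alpha)$, with $\kappa$ depending only on $\alpha$. By the inequalities of Xu and Roach (1991), the condition also holds in every $2$-uniformly convex and $(1+\alpha)$-uniformly smooth space. This includes $L^p$ for $1+\alpha\le p\le2$.

(2) Since $\langle Jv,v\rangle=(1+\alpha)g(v)$, the Bregman distance of $g$ is
$$D_g(v,v')=g(v)+\alpha g(v')-\langle Jv',v\rangle\ge0,$$
and $D_g(v,v')+D_g(v',v)=\langle Jv-Jv',v-v'\rangle$.

(3) Convexity of $g$ and the Hölder bound on $J$ give $D_g(v,v')\ge\langle Jv'-Jv,u\rangle-\kappa^{-1}\|u\|^{1+\alpha}$ for every $u$. Maximizing over $u$, we obtain
$$\|Jv-Jv'\|\le C\langle Jv-Jv',v-v'\rangle^\beta.\tag{1.4}$$
Here and below, $C$ denotes constants depending only on $\alpha$ and $\kappa$.

The next lemma is the main new ingredient. It gives a monotone field on a square that has fixed values on the axes and is strictly monotone, quantitatively, over an exponentially large range of scales.

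**Lemma 1.5.** *For every $K\ge4$ there is a continuous function $H_K:[0,1]^2\to[-2,2]$ with $H_K(s,0)=0$ and $H_K(0,t)=-t$ such that the field $h(s,t)=(H_K(s,t),H_K(t,s))$ is monotone. Moreover, if $u,u'\in[0,1]^2$ and both coordinates of $\xi=u-u'$ have absolute value at least $4e^{-K}$, then*
$$\langle h(u)-h(u'),\xi\rangle\ge\frac{|\xi_1\xi_2|}{5K}.$$

*Proof.* Put $f(\theta)=\tanh(\theta/K)$ and $\phi=f+f'$. For $s,t>0$, let $H_K(s,t)=t\phi(\theta)$, where $\theta=\log(s/t)$. Since $|\phi|\le2$ and $\phi(-\infty)=-1$, this function extends continuously with the stated values on the axes.

The diagonal entries of the Jacobian of $h$ are $(t/s)\phi'(\theta)$ and $(s/t)\phi'(-\theta)$. The other two entries are $(\phi-\phi')(\pm\theta)$. Their sum is zero, because $\phi-\phi'=f-f''$ is odd. Since $|f''|\le f'/2$, we get
$$\langle Dh(s,t)\xi,\xi\rangle\ge\frac{f'(\theta)}2\Big(\frac ts\xi_1^2+\frac st\xi_2^2\Big)\ge f'(\theta)|\xi_1\xi_2|.$$
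This proves monotonicity. Under the additional assumption, $s,t\in[e^{-K},1]$ on the middle half of the segment $[u',u]$. There $|\theta|\le K$, so $f'(\theta)\ge2/(5K)$. Integrating along the segment gives the estimate. □

The following device is familiar from mirror descent (Nemirovsky & Yudin, 1983).

**Lemma 1.6.** *Let $K\ge\max\{1,\log n\}$, and put $U(\pi)=2-\sum_i\pi_i^{1+1/K}$ for probability vectors $\pi\in\mathbb R^n$. Then $1\le U\le2$. If $\|\pi-\pi'\|_1=2\varepsilon$, then $|U(\pi)-U(\pi')|\le4\varepsilon$ and*
$$\langle\nabla U(\pi),\pi'-\pi\rangle\ge U(\pi')-U(\pi)+\frac{\varepsilon^2}{2K}.$$

*Proof.* Only the last inequality needs proof. Put $\xi=\pi'-\pi$. At an interior point $\nu$ of the segment, the Cauchy–Schwarz inequality gives
$$-U''(\nu)[\xi,\xi]\ge\frac1K\sum_{\xi_i\ne0}\nu_i^{1/K-1}\xi_i^2\ge\frac{4\varepsilon^2}{K\sum_i\nu_i^{1-1/K}}\ge\frac{4\varepsilon^2}{Kn^{1/K}}\ge\frac{\varepsilon^2}K.$$
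Now integrate twice. □

**Lemma 1.7.** (Hartman & Stampacchia, 1966). *If $\Sigma\subset\mathbb R^n$ is nonempty, compact and convex, and $T:\Sigma\to\mathbb R^n$ is continuous, then some $\lambda\in\Sigma$ satisfies $\langle T\lambda,\mu-\lambda\rangle\ge0$ for all $\mu\in\Sigma$.*

**Lemma 1.8.** (Rockafellar, 1969). *Let $W\subset\mathbb R^n$ be defined by $j$ homogeneous linear equations. Every $\delta\in W$ is a sum of at most $n$ vectors of $W$, each with at most $j+1$ nonzero coordinates. They can be chosen so that each nonzero coordinate has the sign of the corresponding coordinate of $\delta$.*

## 2. Main results

The first theorem produces one extension that obeys an estimate at each of a prescribed sequence of resolutions.

**Theorem 2.1.** *Let $X$ satisfy $(G_\alpha)$, and let $E\subset X$ be totally bounded with $\operatorname{diam}E\le1$. Let $\psi:E\to X^*$ be monotone and satisfy $(B_\alpha)$ with constant $L$. For $k\ge1$, let $\mathcal P_k$ be a partition of $E$ into $n_k$ nonempty sets of diameter at most $r_k\in(0,1]$, and put $K_k=4+\log(n_k/r_k)$. Let $w_k>0$ and $\sum_kw_k=1$. Then $\psi$ has a monotone extension $F:X\to X^*$ such that*
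$$\|Fz-Fz'\|\le CL\Big[\Big(\frac{K_k}{w_k}\|z-z'\|\Big)^\alpha+r_k^{\alpha\beta}\Big]\quad\text{for all }z,z'\in X,\ k\ge1.\tag{2.1}$$

*Proof.* Assume $L=1$. Applied to unit masses, $(B_\alpha)$ gives $\|\psi(a)-\psi(b)\|\le\|a-b\|^\alpha$, so $0\le m\le1$. Fix a nonempty finite set $S\subset E$. In Steps 1–5 we construct a monotone mapping that satisfies (2.1) and agrees with $\psi$ on $S$. Step 6 passes to the limit.

**Step 1.** *Construction of the mapping.* Let $\Sigma\subset\mathbb R^S$ be the simplex of probability measures on $S$. For $A,B\in\mathcal P_k$, put $m_{AB}=\inf\{m(a,b):a\in A,b\in B\}$. Let $A_k(a)$ be the member of $\mathcal P_k$ containing $a$. For $\lambda\in\Sigma$ and $a\in S$, define
$$\Phi(\lambda)_a=\frac12\sum_kw_k\sum_{B\in\mathcal P_k\setminus\{A_k(a)\}}m_{A_k(a)B}\,H_{K_k}\big(\lambda(A_k(a)),\lambda(B)\big),$$
$$U_k(\lambda)=2-\sum_{A\in\mathcal P_k}\lambda(A)^{1+1/K_k}.$$
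Given $z\in X$, put
$$p=z-x(\lambda),\qquad v_k=\frac p{U_k(\lambda)},\qquad p^*=\sum_kw_kJv_k,$$
and define $T_z:\Sigma\to\mathbb R^S$ by
$$T_z(\lambda)_a=\frac12\sum_bm(a,b)\lambda_b+\Phi(\lambda)_a-\alpha\sum_kw_kg(v_k)\,\partial_aU_k(\lambda)-\langle\psi(a),p\rangle-\langle p^*,a\rangle.$$
All the series converge uniformly on $\Sigma$, so $T_z$ is continuous. By Lemma 1.7, we can choose $\lambda=\lambda(z)$ such that
$$\langle T_z(\lambda),\mu-\lambda\rangle\ge0\quad\text{for all }\mu\in\Sigma.\tag{2.2}$$
Set $F_S(z)=y(\lambda)+p^*$.

Suppose that $z=b\in S$ and $\lambda=1_b$. Then $p=0$ and $p^*=0$. The values of $H_K$ on the axes give $\Phi(1_b)_b=0$ and $\Phi(1_b)_a\ge-m(a,b)/2$. Thus $T_b(1_b)_a\ge0=T_b(1_b)_b$, and $1_b$ solves (2.2). We choose this solution, so that $F_S(b)=\psi(b)$.

**Step 2.** *The mapping $F_S$ is monotone, with a quantitative surplus.* Fix $z,z'\in X$, and use primes for the quantities belonging to $z'$. Put
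$$\delta=\lambda-\lambda',\qquad\varepsilon_k=\frac12\sum_{A\in\mathcal P_k}|\delta(A)|\le1,\qquad\sigma=\langle F_Sz-F_Sz',z-z'\rangle.$$
Since $z-z'=x(\delta)+p-p'$, identity (1.1) gives
$$\sigma=-q(\delta)+\langle y(\delta),p-p'\rangle+\langle p^*-p'^*,x(\delta)\rangle+\langle p^*-p'^*,p-p'\rangle.$$
Adding the two inequalities (2.2) gives $\langle T_z(\lambda)-T_{z'}(\lambda'),\delta\rangle\le0$. Consequently,
$$\sigma\ge\langle\Phi(\lambda)-\Phi(\lambda'),\delta\rangle+\sum_kw_kI_k,$$
where
$$I_k=\langle Jv_k-Jv_k',p-p'\rangle-\alpha\big\langle g(v_k)\nabla U_k(\lambda)-g(v_k')\nabla U_k(\lambda'),\delta\big\rangle.$$

Omit the index $k$ for a moment, and write $U=U_k(\lambda)$, $U'=U_k(\lambda')$. Lemma 1.6 and Remark 1.4(2) give
$$\begin{aligned}I&\ge\langle Jv-Jv',Uv-U'v'\rangle-\alpha(U-U')(g(v)-g(v'))+\frac{\alpha\varepsilon^2}{2K}(g(v)+g(v'))\\&=UD_g(v,v')+U'D_g(v',v)+\frac{\alpha\varepsilon^2}{2K}(g(v)+g(v')).\end{aligned}$$
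Since $U,U'\ge1$, it follows that
$$\sigma\ge\langle\Phi(\lambda)-\Phi(\lambda'),\delta\rangle+\sum_kw_k\Big[\langle Jv_k-Jv_k',v_k-v_k'\rangle+\frac{\alpha\varepsilon_k^2}{2K_k}(g(v_k)+g(v_k'))\Big].\tag{2.3}$$
Let $h_k$ be the field of Lemma 1.5 for $K=K_k$. The first term on the right equals
$$\frac12\sum_kw_k\sum_{\{A,B\}}m_{AB}\big\langle h_k(\lambda(A),\lambda(B))-h_k(\lambda'(A),\lambda'(B)),(\delta(A),\delta(B))\big\rangle,\tag{2.4}$$
where the inner sum is over unordered pairs of distinct members of $\mathcal P_k$. Every term in (2.3) and (2.4) is nonnegative. Hence $\sigma\ge0$, and any partial sum of these terms is at most $\sigma$.

For Steps 3–5, fix $k$, omit it from the notation, and put $\Lambda=K/w\ge1$.

**Step 3.** *The residuals satisfy*
$$\|p^*-p'^*\|\le C\sigma^\beta,\qquad\varepsilon^{1-\alpha}\|p-p'\|^\alpha\le C(\Lambda\sigma)^\beta.\tag{2.5}$$
The first estimate follows from (1.4), Jensen's inequality and (2.3).

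For the second, let $P=\|v\|+\|v'\|$, which we may assume positive. By (2.3) and $(G_\alpha)$,
$$\|v-v'\|^2P^{\alpha-1}\le C\Lambda\sigma,\qquad\varepsilon^2P^{1+\alpha}\le C\Lambda\sigma.$$
Lemma 1.6 gives $\|p-p'\|=\|Uv-U'v'\|\le2\|v-v'\|+4\varepsilon P$. Hence $\|p-p'\|^2P^{\alpha-1}\le C\Lambda\sigma$, and
$$\varepsilon^{1-\alpha}\|p-p'\|^{1+\alpha}=\big(\varepsilon^2P^{1+\alpha}\big)^{\frac{1-\alpha}2}\big(\|p-p'\|^2P^{\alpha-1}\big)^{\frac{1+\alpha}2}\le C\Lambda\sigma.$$
Raising this to the power $\beta$ and using $\varepsilon\le1$ proves (2.5).

**Step 4.** *Estimate of $y(\delta)$.* Choose a point $a_A$ in each $A\in\mathcal P$, and put $\hat\delta=\sum_A\delta(A)1_{a_A}$. This measure has total mass zero, its positive part has mass $\varepsilon$, and
$$\|x(\delta)-x(\hat\delta)\|\le2r,\qquad\|y(\delta)-y(\hat\delta)\|\le2r^\alpha.$$
Since $E$ and $\psi(E)$ have diameter at most $1$, we have $m(a_A,a_B)\le m_{AB}+4r^\alpha$. Therefore
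$$q(\hat\delta^\pm)\le\sum_{\{A,B\}}m_{AB}|\delta(A)\delta(B)|+8r^\alpha.$$
The pairs with a member $A$ satisfying $|\delta(A)|<r/n$ contribute at most $2r$ to this sum. Since $r/n\ge4e^{-K}$, the estimate of Lemma 1.5 applies to all other pairs. By (2.4), they contribute at most $10\Lambda\sigma$. Thus
$$q(\hat\delta^\pm)\le10\Lambda\sigma+10r^\alpha.$$
Now apply (1.3) to $\hat\delta$. Using $\|x(\hat\delta)\|\le\|z-z'\|+\|p-p'\|+2r$ and (2.5), we get
$$\|y(\delta)\|\le\|z-z'\|^\alpha+C(\Lambda\sigma)^\beta+Cr^{\alpha\beta}.\tag{2.6}$$

**Step 5.** *The mapping $F_S$ satisfies (2.1).* Put $t=\|z-z'\|$ and $Y=\|F_Sz-F_Sz'\|$. Then $\sigma\le tY$, so (2.5) and (2.6) give
$$Y\le t^\alpha+C(\Lambda t)^\beta Y^\beta+Cr^{\alpha\beta}.$$
Since $\beta/(1-\beta)=\alpha$, Young's inequality bounds the middle term by $Y/2+C(\Lambda t)^\alpha$. This proves (2.1) for $F_S$, with a constant independent of $S$.

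**Step 6.** *Passage from $S$ to $E$.* The mapping $J$ is positively homogeneous of degree $\alpha$. Hence
$$F_S(z)=y(\lambda)+\theta J(z-x(\lambda))\quad\text{for some }\theta\in[1/2,1].$$
The closed convex hulls of $E$ and $\psi(E)$ are compact. So, for each $z$, the values $F_S(z)$ lie in a norm-compact set independent of $S$. Order the finite subsets of $E$ by inclusion. By Tychonoff's theorem, the net $(F_S)$ has a pointwise convergent subnet. Its limit is monotone, extends $\psi$, and satisfies (2.1). □

**Corollary 2.2.** *Let $X,E,\psi,L$ be as in Theorem 2.1, and let $D\ge1$. Suppose that*
$$\text{for each }r\in(0,1],\ E\text{ is covered by at most }(2/r)^D\text{ sets of diameter at most }r.\tag{2.7}$$
*Put $\ell(t)=\log(16/t)\,(\log\log(16/t))^2$. Then $\psi$ has a monotone extension $F:X\to X^*$ with*
$$\|Fz-Fz'\|\le CL\big(Dt\,\ell(t)\big)^\alpha\quad\text{for }0<t=\|z-z'\|\le1.$$

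*Proof.* Take $r_k=\exp(-2^k)$ and $w_k=1/(k(k+1))$. By (2.7), we may arrange that $K_k\le CD2^k$. Apply (2.1) with the least $k\ge1$ such that $\beta2^k\ge\log(1/t)$. For this $k$, we have $r_k^{\alpha\beta}\le t^\alpha$ and $K_k/w_k\le CD\ell(t)$. □

A set of diameter at most $1$ satisfies (2.7) for some $D$ exactly when its upper box dimension is finite. In Euclidean spaces, condition $(B_\alpha)$ can be tested on very few points.

**Theorem 2.3.** *Let $E\subset\mathbb R^d$ have diameter at most $1$, and let $\psi:E\to\mathbb R^d$.*

*(1) Suppose that every restriction of $\psi$ to at most $d+1$ points is monotone and satisfies $(B_\alpha)$ with constant $L$. This holds, in particular, if each such restriction has a monotone $\alpha$-Hölder extension to $\mathbb R^d$ with constant $L/4$. Then $\psi$ has a monotone extension $F$ to $\mathbb R^d$ with*
$$\|Fz-Fz'\|\le C(d,\alpha)L\big(t\,\ell(t)\big)^\alpha\quad\text{for }0<t=\|z-z'\|\le1.$$

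*(2) The supremum of the exponents $\alpha\in(0,1]$ for which $\psi$ has a monotone $\alpha$-Hölder extension equals the supremum of those for which its restrictions to at most $d+1$ points have such extensions with a common constant. Here $\sup\varnothing=0$.*

*(3) For $d\ge2$, neither statement remains true with $d$ in place of $d+1$.*

*Proof.* (1) The second sentence is Lemma 1.2(2). Assume $L=1$. The mapping $\psi$ is monotone, and (1.3) holds for measures supported on at most $d+1$ points. Also, (2.7) holds with $D=3d$. By Corollary 2.2, it suffices to prove $(B_\alpha)$ on all of $E$ with a constant depending only on $d$.

**Step 1.** *If $\xi$ has total mass zero and at most $d+2$ atoms, $\sum_a\xi_a^+\le1$, and $x(\xi)=0$, then*
$$\|y(\xi)\|\le6(d+2)Q^\beta,\quad\text{where }Q=q(\xi^+)+q(\xi^-).\tag{2.8}$$
We may assume $\|y(\xi)\|>Q^\beta$. By (1.1), $q(\xi)=0$, and therefore $q(|\xi|)=2Q$. Expanding $m$ gives
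$$\sum_b\xi_bm(a,b)=c_0-\langle y(\xi),a\rangle,$$
where $c_0$ does not depend on $a$. Hence
$$\sum_a|\xi_a|\,|\langle y(\xi),a\rangle-c_0|\le2q(|\xi|)=4Q.\tag{2.9}$$

Consider the measures $\zeta$ on the support of $\xi$ that have total mass zero and satisfy $x(\zeta)\in\mathbb R\,y(\xi)$. They form a subspace defined by $d$ equations. By Lemma 1.8, $\xi$ is a sum of at most $d+2$ such measures, each having at most $d+1$ atoms and satisfying $\zeta^\pm\le\xi^\pm$. For each of them, (2.9) gives
$$\|x(\zeta)\|=\frac{|\langle y(\xi),x(\zeta)\rangle|}{\|y(\xi)\|}\le\frac{4Q}{\|y(\xi)\|}\le4Q^{1-\beta}.$$
Since $\alpha(1-\beta)=\beta$, inequality (1.3) yields $\|y(\zeta)\|\le6Q^\beta$. Summing proves (2.8).

**Step 2.** *Condition $(B_\alpha)$ holds on $E$.* Let $\lambda,\mu$ be probability measures. Apply Carathéodory's theorem to the vectors $(a,\psi(a),\langle\psi(a),a\rangle)$. By (1.1), this replaces each measure by one with at most $2d+2$ atoms and the same values of $x$, $y$ and $q$. Put $\delta=\lambda-\mu$.

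Consider the pairs $(\xi,\tau)$ in which $\tau\in\mathbb R$, the measure $\xi$ is supported on $\operatorname{supp}\delta$ and has total mass zero, and $x(\xi)=\tau x(\delta)$. They form a subspace defined by $d+1$ equations. By Lemma 1.8, $(\delta,1)$ is a sum of at most $4d+5$ such pairs. Each has at most $d+2$ nonzero coordinates and satisfies $0\le\tau\le1$, $\xi^+\le\lambda$ and $\xi^-\le\mu$.

If $\tau>0$, then $\xi$ has at most $d+1$ atoms and (1.3) applies. If $\tau=0$, then (2.8) applies. Since $m\ge0$, we have $q(\xi^+)\le q(\lambda)$ and $q(\xi^-)\le q(\mu)$. Summing gives
$$\|y(\delta)\|\le(4d+5)\Big[\|x(\delta)\|^\alpha+6(d+2)\big(q(\lambda)+q(\mu)\big)^\beta\Big].$$
This proves (1).

(2) One inequality follows by restriction. The other follows from (1), since the extension obtained there is $\alpha'$-Hölder for every $\alpha'<\alpha$.

(3) We use the $d$-dimensional form of the example of Ryu et al. (2020). Let $E$ consist of the $d$ vertices and the barycenter of a small simplex in $\mathbb R^{d-1}\times\{0\}$. Let $\psi=0$ at the vertices and $\psi=e_d$ at the barycenter.

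Any $d$ of these points are affinely independent. On them, $\psi$ therefore agrees with a mapping $z\mapsto(\langle u,z\rangle+s)e_d-z_du$ with $u\perp e_d$, which is affine and monotone. On the other hand, $m\equiv0$. By Lemma 1.2(3), a continuous monotone extension of $\psi$ would vanish at the barycenter, so none exists. □

We now show that the logarithm in Corollary 2.2 is unavoidable.

**Theorem 2.4.** *For each $\alpha\in(0,1]$ there are $L,c>0$ with the following property. For every $N\ge1$ there are a finite set $E_N\subset\mathbb R^{N+2}$ and a monotone mapping $\psi_N:E_N\to\mathbb R^{N+2}$ such that:*

*(1) $\operatorname{diam}E_N\le1$, condition (2.7) holds with $D=2$, and $(B_\alpha)$ holds with constant $L$.*

*(2) If $M\ge1$ and a monotone extension $F$ of $\psi_N$ satisfies $\|Fz-Fz'\|\le M\|z-z'\|^\alpha+c4^{-N}$ for $\|z-z'\|\le1$, then $M\ge cN^\alpha$.*

*Consequently, no nondecreasing function $\omega$ with $\omega(t)=o\big((t\log(1/t))^\alpha\big)$ as $t\to0$ is a common modulus of continuity for monotone extensions of all the $\psi_N$.*

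*Proof.* Let $e_0,\dots,e_{N+1}$ be the standard basis. Put
$$s_k=4^{k-N-1},\qquad\gamma=s_0^{1/\alpha},\qquad\rho_k=\tfrac14\,2^{-k/2},\qquad h_k=\gamma^\beta s_k^{\beta-1}=4^{-k(1-\beta)}\le2^{-k}.$$
For $\tau\in\{-1,1\}^N$, define
$$a_\tau=-\sum_{k=1}^N\frac{s_k\rho_k}{1-s_k}\tau_ke_k,\qquad b_\tau=\frac12e_0+\sum_{k=1}^N\rho_k\tau_ke_k,$$
$$\psi_N(a_\tau)=0,\qquad\psi_N(b_\tau)=2\gamma e_0+\Big(\sum_{k=1}^Nh_k\tau_k\Big)e_{N+1}.$$
Let $E_N$ be the set of all points $a_\tau$ and $b_\tau$.

**Step 1.** *Proof of (1).* Since $\sum_{k\ge1}\rho_k^2=1/16$, the diameter is at most $1$. Two points of the same type whose first $j$ signs agree are within distance $2^{-j/2}$. This gives (2.7) with $D=2$. Moreover, $m=0$ for points of the same type and $m=\gamma$ for points of different types. So $\psi_N$ is monotone.

Let $\lambda$ be a probability measure giving total mass $s$ to the points $b_\tau$. Then $q(\lambda)=\gamma s(1-s)$ and $x(\lambda)_0=s/2$. Put $\xi_k=\sum_\tau\lambda_{b_\tau}\tau_k$. Then
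$$y(\lambda)_{N+1}=\sum_kh_k\xi_k,\qquad|\xi_k|\le s,\qquad|x(\lambda)_k/\rho_k-\xi_k|\le2s_k(1-s).$$
Let $R(u,t)=\operatorname{sign}(u)\max\{|u|-t,0\}$. On the convex hull of $E_N$, define
$$G(z)=4\gamma z_0e_0+\sum_{k=1}^Nh_kR\big(z_k/\rho_k,\,2s_k(1-2z_0)\big)e_{N+1}.$$
Since $\sum_{k\ge1}h_k/\rho_k<10$, the mapping $G$ is Lipschitz with an absolute constant. At $z=x(\lambda)$, the $k$-th value of $R$ differs from $\xi_k$ by at most
$$\min\{2s,4s_k(1-s)\}\le4(1-s)\min\{s,s_k\}.$$
Summing two geometric series, we obtain
$$\|G(x(\lambda))-y(\lambda)\|\le4(1-s)\gamma^\beta\sum_ks_k^{\beta-1}\min\{s,s_k\}\le Cq(\lambda)^\beta.$$
Hence $(B_\alpha)$ holds with a constant independent of $N$.

**Step 2.** *A lower bound on the deviation of $F$ from affinity.* Let $F$ be as in (2), and put $\eta=c4^{-N}$. Define
$$z_\tau(s)=(1-s)a_\tau+sb_\tau,\qquad u_\tau(s)=F(z_\tau(s))_{N+1}-s\sum_jh_j\tau_j,\qquad A_k(\tau)=\frac{|u_\tau(s_k)|}{s_k^\beta}.$$
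For $1\le k\le N$, the point $z_\tau(s_k)$ does not depend on $\tau_k$. The average of $\tau_ku_\tau(s_k)$ over $\tau$ is therefore $-s_kh_k=-(\gamma s_k)^\beta$. So the average of each $A_k$ is at least $\gamma^\beta$, and we can fix $\tau$ with
$$\sum_{k=1}^NA_k\ge N\gamma^\beta.\tag{2.10}$$

**Step 3.** *An upper bound on the same sum.* The function $s\mapsto\langle F(z_\tau(s)),b_\tau-a_\tau\rangle$ is nondecreasing on $[0,1]$ and goes from $0$ to $\gamma$. Let $\sigma_k$ be its increment on $[s_{k-1},s_{k+1}]$. Then $\sum_{k=1}^N\sigma_k\le2\gamma$.

We have $s_k=\frac45s_{k-1}+\frac15s_{k+1}$. Apply Lemma 1.2(1) to the restriction of $F$ to the two points $z_\tau(s_{k\pm1})$, with these weights. The corresponding value of $q$ is $\frac35s_k\sigma_k\le M$. Thus, for $1\le k\le N$,
$$A_k\le\frac{4^{1-\beta}}5A_{k-1}+\frac{4^\beta}5A_{k+1}+2M^{1-\beta}\sigma_k^\beta+\eta s_0^{-\beta}.$$
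The same lemma, applied to $a_\tau$ and $b_\tau$, gives $A_0\le2M^{1-\beta}\gamma^\beta+\eta s_0^{-\beta}$. Also $A_{N+1}=0$.

Put $\chi=1-(4^{1-\beta}+4^\beta)/5>0$. Summing over $k$ and using Hölder's inequality, we get
$$\chi\sum_{k=1}^NA_k\le6(MN)^{1-\beta}\gamma^\beta+2N\eta s_0^{-\beta}.$$
Since $(\gamma s_0)^\beta=s_0=4^{-N-1}$, inequality (2.10) gives $\chi N\le6(MN)^{1-\beta}+8cN$. Take $c=(\chi/16)^2$. Then $M\ge(\chi/12)^{1+\alpha}N^\alpha\ge cN^\alpha$, which proves (2).

Finally, suppose that a common modulus $\omega$ as in the statement exists. Put $t_N=16^{-N/\alpha}$. For large $N$ we have $\omega(t_N)\le c4^{-N}$. Then (2) applies with
$$M=\max\Big\{1,\sup_{t_N\le t\le1}\omega(t)t^{-\alpha}\Big\}=o(N^\alpha),$$
which is a contradiction. □

**Remark 2.5.** (1) For $E_N$, Theorem 2.1 attains the additive error $c4^{-N}$ with $K_1=O(N)$ and $w_1=1/2$. So, at a single resolution, the factor $K_k^\alpha$ in (2.1) has the optimal order.

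(2) The moduli in Corollary 2.2 and Theorem 2.4 differ by a power of $\log\log(1/t)$, and we do not close this gap. The sets $E_N$ lie in spaces of increasing dimension, so Theorem 2.4 does not determine the best logarithmic factor in Theorem 2.3 for fixed $d$.

(3) Let $E$ be the feasible set of a generalized mixed equilibrium problem with monotone term $\psi$. When Corollary 2.2 applies, replacing $\psi$ by $F$ leaves the solution set unchanged and gives a meaning to the formula of Darvish (2016) at every point of $X$. We make no claim about nonexpansiveness of the resulting operator.

We end with an example in which the reduction to $d+1$ points makes the criterion easy to check.

**Example 2.6.** Let $E$ be any nonempty subset of a circle in $\mathbb R^2$ with center $o$ and diameter $1$. Let $\psi:E\to\mathbb R^2$ be monotone and $1$-Lipschitz.

(1) Up to sign, a difference of probability measures on three points has the form $\delta=\varepsilon(1_a-\nu)$, where $\nu$ is a probability measure and $0\le\varepsilon\le1$. Since $2\langle a-b,a-o\rangle=\|a-b\|^2$ on the circle,
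$$\|x(\delta)\|\ge2\langle x(\delta),a-o\rangle=\varepsilon\sum_b\nu_b\|a-b\|^2\ge\|y(\delta)\|^2.$$
Thus $(B_{1/2})$ holds on all triples. By Theorem 2.3, $\psi$ has a monotone extension to the plane that is Hölder with every exponent below $1/2$.

(2) The threshold $1/2$ is optimal. For $0\le\theta\le\pi$, put
$$a(\theta)=\sin\theta\,(\cos\theta,\sin\theta),\qquad\psi(a(\theta))=\sin\theta\cos\theta\,(\sin\theta,-\cos\theta).$$
This is the restriction to a circle of the Lipschitz mapping $a\mapsto a_1(a_2,-a_1)/\|a\|$, with value $0$ at the origin. It is monotone, because
$$m(a(\theta),a(\theta'))=\sin\theta\sin\theta'(\cos\theta-\cos\theta')\sin(\theta'-\theta)\ge0.$$
Take $\lambda=\frac12(1_{a(\theta)}+1_{a(\pi-\theta)})$ and $\mu=1_{a(0)}$. Then $x(\mu)=y(\mu)=0$ and $q(\mu)=0$, while
$$\|x(\lambda)\|=\sin^2\theta,\qquad\|y(\lambda)\|=\sin\theta\cos^2\theta,\qquad q(\lambda)=\sin^3\theta\cos^2\theta.$$
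Letting $\theta\to0$ shows that $(B_\alpha)$ fails for every $\alpha>1/2$. By Lemma 1.2(2), no monotone extension is Hölder with such an exponent.

## 3. Conclusion

For sets of finite upper box dimension in spaces satisfying $(G_\alpha)$, the necessary condition $(B_\alpha)$ yields a monotone extension that is $\alpha$-Hölder up to a logarithmic factor. Over the class of Hilbert spaces this factor is optimal up to an iterated logarithm. For bounded subsets of $\mathbb R^d$, it is enough to test $d+1$ points at a time. These subsets therefore determine the supremum of the Hölder exponents of monotone extensions, and smaller subsets do not.
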